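\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,algorithm,algorithmic}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Assumption}{Assumption}
\newtheorem{Definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Variance Reduction without Smoothness and the Optimal Cost\\ of Tracking an Empirical Risk Minimizer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We introduce the multilevel incremental aggregated subgradient ({\sf MIAS}) method for an average of $m$ convex Lipschitz functions on the unit ball of $\RR^d$, where $m\gg d\gg1$. Aggregated gradient methods reuse old derivatives, and their guarantees rest on smoothness. We show that convexity can replace smoothness at the price of a factor $\sqrt d$. When an adaptive adversary replaces the functions one at a time, {\sf MIAS} maintains an $\epsilon$-optimal point with $\tO(1+\sqrt d/(m\epsilon^2))$ subgradient evaluations per update, amortized. For $\sqrt d/m\le\epsilon\le1/\sqrt d$, we prove that the second term is optimal among all randomized methods, up to logarithmic factors. At the statistical accuracy $\epsilon=1/\sqrt m$, the cost of an update is therefore $\widetilde\Theta(\sqrt d)$, whereas periodic retraining costs $\sqrt m$. The same idea minimizes a fixed nonsmooth sum with $\tO(m+\sqrt d/\epsilon)$ subgradients. For $d\ll m$ this improves on the $\tO(m+\sqrt m/\epsilon)$ bound known with the stronger proximal oracle.
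\end{abstract}

\section{Introduction}
We study the finite sum problem
\begin{equation}\label{eq:opt}
\min_{\theta\in\B}~F(\theta):=\frac1m\sum_{i=1}^m f_i(\theta),
\end{equation}
where $\B$ is the unit ball of $\RR^d$ and every component $f_i$ is convex and $1$-Lipschitz. Neither smoothness nor strong convexity is assumed. The standard example is the support vector machine (SVM), with the hinge loss $f_i(\theta)=\max\{0,1-y_i\ip{x_i}{\theta}\}$. Besides minimizing $F$ once, we want to \emph{track} its minimum. Training examples are added, removed or corrected one at a time, and an $\epsilon$-optimal point must be available after every update.

Our starting point is the curvature-aided incremental aggregated gradient ({\sf CIAG}) method of Wai, Shi, Nedi\'c and Scaglione \cite{ciag}. They observed that when $m\gg d\gg1$, it pays to spend a power of $d$ per step to follow the full gradient from old information, since the cost of a step then does not depend on $m$. Their analysis needs Lipschitz Hessians, and their SVM is trained with the logistic loss. Earlier aggregated and variance-reduced methods \cite{iag,sag,svrg} need Lipschitz gradients, and the recent near-optimal second order methods \cite{tk,zclz} again need Lipschitz Hessians. We ask whether the same trade of $m$ for $d$ is possible for all convex losses, and which power of $d$ it costs.

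For nonsmooth components, incremental and stochastic subgradient methods \cite{nb,ny} reuse no old subgradients, and the latter take ${\cal O}(1/\epsilon^2)$ of them. Cutting plane methods take $\tO(md)$ \cite{ny}. With a proximal oracle for each component, $\tO(m+\sqrt m/\epsilon)$ calls suffice, which is optimal in high dimension when $m\le1/\epsilon^2$ \cite{ws}. An explicitly given linear program can be solved in $\tO(\sqrt d)$ passes \cite{lszzz}. Any of these solvers can track \eqref{eq:opt} by restarting every $\Theta(\epsilon m)$ updates. Dedicated tracking methods exist for least squares \cite{jpw} and for smooth strongly convex sums \cite{csvrg}, but we know of no guarantee better than restarting for general convex losses.

This paper determines the cost of tracking. Our method stores an estimate of the full subgradient averaged over a \emph{list} of old points. The resulting errors can have constant norm, but convexity makes them small along every direction that joins two nearly optimal points. We prove an inequality that exploits this weak kind of smallness and loses only a factor $\sqrt d$. It yields the tracking bound (Theorem~\ref{thm:track}), which we match with a lower bound (Theorem~\ref{thm:lower}), and a variance-reduced rate for a fixed nonsmooth sum (Theorem~\ref{thm:static}). Table~\ref{tab:com} compares the methods.

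\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l||c|c|c}
\hline
& One solve & Per update & At $\epsilon=1/\sqrt m$\\
\hline\hline
Stochastic subgradient \cite{ny} & $1/\epsilon^2$ & $1/(m\epsilon^3)$ & $\sqrt m$\\
Cutting plane \cite{ny} & $md$ & $d/\epsilon$ & $d\sqrt m$\\
Proximal oracle \cite{ws} & $m+\sqrt m/\epsilon$ & $1/\epsilon+1/(\sqrt m\epsilon^2)$ & $\sqrt m$\\
\hline
{\sf MIAS}, rule \eqref{eq:ons} & $m+d/\epsilon$ & $1+d/(m\epsilon^2)$ & $d$\\
{\sf MIAS}, rule \eqref{eq:pl} & $m+\sqrt d/\epsilon$ & $1+\sqrt d/(m\epsilon^2)$ & $\sqrt d$\\
Lower bound & & $\min\{\sqrt d,1/\epsilon,m\epsilon\}/(m\epsilon^2)$ & $\sqrt d$\\
\hline
\end{tabular}
\caption{Oracle calls, up to logarithmic factors. The first three methods track by restarting. The last column is the cost per update when $m\ge d$.}\label{tab:com}
\end{table}

\subsection{Notations and Preliminaries}
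We write $[m]=\{1,\dots,m\}$, norms are Euclidean, and a tilde hides logarithmic factors. An \emph{oracle call} returns a fixed subgradient $g_i(\theta)$ of one component at one point of $\B$. Let $g=\frac1m\sum_ig_i$ and $\Delta(\theta)=F(\theta)-\min_\B F$. A point is $\epsilon$-optimal if $\Delta(\theta)\le\epsilon$. The linearization errors are
\[
D_i(\theta,z):=f_i(\theta)-f_i(z)-\ip{g_i(z)}{\theta-z}\ge0,\qquad D:=\tfrac1m\textstyle\sum_iD_i .
\]
A finite list $\pi$ of points of $\B$ is identified with the uniform distribution on it. We set $g(\pi)=\E_{z\sim\pi}g(z)$, and define $D_i(\theta,\pi)$ and $D(\theta,\pi)$ likewise. All of these refer to the current components.

\section{The MIAS Method}
An aggregated method keeps an estimate $b$ of an old full gradient and corrects it with one component at a time. As in \cite{svrg}, we use $b+g_i(\theta')-g_i(z)$, where $\theta'$ is the current point and $z$ is an old one. For the hinge loss, the correction can have constant norm however close $\theta'$ is to $z$. Nevertheless, for every $\theta$,
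\begin{equation}\label{eq:three}
\ip{g_i(\theta')-g_i(z)}{\theta'-\theta}=D_i(\theta',z)-D_i(\theta,z)+D_i(\theta,\theta').
\end{equation}
Each $D_i$ is nonnegative, so the mean \emph{absolute} value of the left side is bounded by linearization errors of $F$ itself.

Near optimality of $z$ does not make these errors small. For $F(\theta)=\max\{\theta,0\}$ and a tiny $z>0$, we have $D(-1,z)=1$. We therefore use a list of old points with the following property, a relaxation of the accuracy certificates of \cite{nor}.

\begin{Definition}
A list $\pi$ is an \emph{$\eta$-anchor} if
\begin{equation}\label{eq:anchor}
\E_{z\sim\pi}\ip{g(z)}{z-\theta}\le\Delta(\theta)+\eta\qquad\text{for all }\theta\in\B .
\end{equation}
A vector $b$ is \emph{$\epsilon$-accurate} for $\pi$ if $b-g(\pi)$ is the gradient of an affine function $e$ with $|e|\le(\Delta+\epsilon)/10$ on $\B$.
\end{Definition}
Taking $\theta$ optimal in \eqref{eq:anchor} shows that the mean of an $\eta$-anchor is $\eta$-optimal. Since $D(\theta,z)=\Delta(\theta)-\Delta(z)+\ip{g(z)}{z-\theta}$, an $\eta$-anchor also satisfies
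\begin{equation}\label{eq:breg}
0\le D(\theta,\pi)\le2\Delta(\theta)+\eta\qquad\text{for all }\theta\in\B .
\end{equation}

Algorithm~\ref{alg:refine} turns a coarse anchor into a fine one. It uses one of two step rules. Let
\[
q:=\ln(16/\epsilon),\qquad r_k(\theta):=\ip{v^k}{\theta^k-\theta},\qquad\psi(u):=u/2-\kappa|u| .
\]
The first rule is the mean of a perturbed leader:
\begin{equation}\label{eq:pl}
\theta^{k+1}=\E_\xi\Big[\mathop{\rm arg\,max}_{\theta\in\B}\Big\{\sum_{l=1}^k\psi(r_l(\theta))+\ip{\xi}{\theta}\Big\}\Big],\qquad\xi\sim{\cal N}(0,\sigma^2I),\quad\sigma:=\frac{96\sqrt q}{\kappa}.
\end{equation}
The second is the online Newton step \cite{ons}, which aggregates a $d\times d$ matrix as {\sf CIAG} does:
\begin{equation}\label{eq:ons}
H_k=\frac1\kappa I+\frac\kappa2\sum_{l=1}^kv^l(v^l)^\top,\qquad\theta^{k+1}=\mathop{\rm arg\,min}_{\theta\in\B}\Big\{\ip{v^k}{\theta}+\frac12\|\theta-\theta^k\|_{H_k}^2\Big\}.
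\end{equation}

\begin{algorithm}[t]
\caption{${\sf Refine}(\pi,b,\kappa,n)$.}\label{alg:refine}
\begin{algorithmic}[1]
\STATE Set $\theta^1=0$.
\FOR{$k=1,\dots,n$}
\STATE Draw $i_k$ uniformly from $[m]$ and, independently, $z^k\sim\pi$.
\STATE Set $v^k=b+g_{i_k}(\theta^k)-g_{i_k}(z^k)$ and compute $\theta^{k+1}$ by \eqref{eq:pl} or \eqref{eq:ons}.
\ENDFOR
\STATE \textbf{Return} $\pi'=(\theta^1,\dots,\theta^n)$ and $b'=\frac1n\sum_kv^k$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{{\sf MIAS} Method.}\label{alg:mias}
\begin{algorithmic}[1]
\STATE Set $\pi_J=(0)$ and $b_J=g(0)$.
\FOR{$t=0,1,\dots,T$}
\STATE\label{line:swap} If $t\ge1$, a component $f^{\rm old}$ is replaced by $f^{\rm new}$. For $j=0,\dots,J$, draw $z_1,\dots,z_s\sim\pi_j$ and set
\[\textstyle b_j\leftarrow b_j+\frac1{ms}\sum_{l=1}^s\big(g^{\rm new}(z_l)-g^{\rm old}(z_l)\big).\]
\STATE For $j=J-1,\dots,0$: if $2^j\tau$ divides $t$, set $(\pi_j,b_j)\leftarrow{\sf Refine}(\pi_{j+1},b_{j+1},\kappa_j,n_j)$.
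\STATE \textbf{Output} the mean of $\pi_0$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:mias} keeps one anchor for each time scale and rebuilds it from the next coarser one. This is the telescoping of multilevel Monte Carlo \cite{giles}, and it prevents errors from accumulating over time. Line~\ref{line:swap} swaps out old information as in \cite{iag,ciag}, and a removed component is never queried again. For $T$ updates and failure probability $\delta$, the parameters are
\begin{gather*}
J=\lceil\log_2(2/\epsilon)\rceil,\qquad\tau=\Big\lfloor\frac{\epsilon m}{16}\Big\rfloor,\qquad\delta_0=\frac{\delta}{5J(T+1)},\qquad s=\Big\lceil\frac{1600J^2\ln(2/\delta_0)}{m\epsilon^2}\Big\rceil,\\
\eta_j=2^j\epsilon,\qquad\kappa_j=\frac{\epsilon}{400J\eta_j},\qquad n_j=\Big\lceil\frac{\Gamma}{\kappa_j^2\eta_j}\Big\rceil,\qquad\Gamma=96\sqrt{dq}+32\ln(1/\delta_0).
\end{gather*}
Under rule \eqref{eq:ons}, we add $dq$ to $\Gamma$.

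Neither rule calls the oracle. Rule \eqref{eq:pl} gives the optimal number of calls, and we make no claim about its running time. Rule \eqref{eq:ons} has $d$ in place of $\sqrt d$, but a step needs only one eigendecomposition and one scalar equation. With it, an update takes $\tO(d+d^4/(m\epsilon^2))$ arithmetic operations besides the oracle calls, amortized over $T\ge m$ updates.

\section{Convergence Analysis}
We work under two assumptions.
\begin{Assumption}\label{ass:cvx}
Every component is convex on $\B$, and $\|g_i(\theta)\|\le1$ for all $\theta\in\B$.
\end{Assumption}
The hinge, absolute, quantile and logistic losses satisfy this when $\|x_i\|\le1$. For $G$-Lipschitz components on a ball of radius $R$, replace $\epsilon$ by $\epsilon/(GR)$.
\begin{Assumption}\label{ass:upd}
Each update replaces one component by another. It may depend on all earlier outputs and random choices of the method.
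\end{Assumption}
Insertions and deletions are the cases in which one of the two functions is zero.

\begin{Theorem}\label{thm:track}
Let Assumptions~\ref{ass:cvx} and \ref{ass:upd} hold, and let $16/m\le\epsilon\le1$ and $\delta\in(0,1)$. With probability at least $1-\delta$, all $T+1$ outputs of {\sf MIAS} are $\epsilon$-optimal. The number of oracle calls is
\begin{equation}\label{eq:cost}
{\cal O}\Big(m+JT+\Big(1+\frac Tm\Big)\frac{J^3\Gamma}{\epsilon^2}\Big).
\end{equation}
For $T\ge m$ and rule \eqref{eq:pl}, this is $\tO\big(1+\sqrt d/(m\epsilon^2)\big)$ calls per update.
\end{Theorem}
Apart from reading the updates, following the optimum through a complete turnover of the data thus costs about $\sqrt d$ runs of the stochastic subgradient method. Restarting takes about $1/\epsilon$ runs.

\subsection{Proof Sketch of Theorem~\ref{thm:track}}
Identity \eqref{eq:three} controls first absolute moments of linear forms, so we need tools that use nothing more. Call an affine function $a$ \emph{admissible} if $\|\nabla a\|\le4$ and $|a|\le8$ on $\B$. Call $\phi:\RR\to\RR$ a \emph{contraction} if it is $1$-Lipschitz and $\phi(0)=0$. In the next three lemmas,
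\begin{equation}\label{eq:par}
0<\epsilon\le1,\qquad\eta\ge\epsilon,\qquad0<\kappa\le\epsilon/(400\eta),\qquad n\ge\Gamma/(\kappa^2\eta),
\end{equation}
and $\E_k$ is the expectation given everything before step $k$.

\begin{Lemma}\label{lem:unif}
Let $a_1,\dots,a_n$ be an adapted sequence of random admissible functions and let $\phi$ be a contraction. With probability at least $1-\delta_0$, simultaneously for all $\theta\in\B$,
\[
\frac1n\sum_{k=1}^n\phi(a_k(\theta))\le\frac1n\sum_{k=1}^n\E_k\big[\phi(a_k(\theta))+2\kappa|a_k(\theta)|\big]+2\kappa\eta .
\]
\end{Lemma}
A union bound over a net of $\B$ would require $\Gamma$ of order $d$. The lemma needs only order $\sqrt d$.

\begin{Lemma}\label{lem:regret}
If $\|v^k\|\le4$ for all $k$, then each step rule ensures $\frac1n\sum_k\psi(r_k(\theta))\le2\kappa\eta$ for all $\theta\in\B$.
\end{Lemma}

Both lemmas leave an error of order $\kappa|r_k(\theta)|$. By \eqref{eq:three} and \eqref{eq:breg}, its mean is a small multiple of the quantities being bounded, so it can be absorbed. This gives the following.

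\begin{Lemma}\label{lem:refine}
Let $\pi$ be an $\eta$-anchor and let $b$ be $\epsilon$-accurate for $\pi$. With probability at least $1-3\delta_0$, ${\sf Refine}(\pi,b,\kappa,n)$ returns an $(\epsilon/2)$-anchor $\pi'$, and
\[
b'-g(\pi')=b-g(\pi)+\nabla e'\quad\text{for an affine $e'$ with }|e'|\le\kappa(8\Delta+6\eta)\text{ on }\B .
\]
\end{Lemma}
Level $j$ costs about $2^j\Gamma/\epsilon$ calls and lasts about $2^j\epsilon m$ updates, so all levels have the same amortized cost. Each $b_j$ contains at most $J$ of the errors $e'$, so it stays accurate. Section~\ref{sec:pf} gives the full proof.

Lemma~\ref{lem:unif} and the analysis of rule \eqref{eq:pl} come from one Gaussian potential. It is the potential of follow-the-perturbed-leader \cite{kv}, and the mean in \eqref{eq:pl} is a Gaussian form of the Steiner point, which gives a similar factor $\sqrt d$ in convex body chasing \cite{bklls,sellke}. The comparison of perturbed maximizers is adapted from \cite{sn}. The function $\psi$ is an absolute-value analogue of the surrogate loss in \cite{metagrad}, and deriving martingale inequalities from regret arguments follows \cite{rs}.

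\subsection{Complexity of the {\sf MIAS} Method}
\noindent\textbf{A matching lower bound ---} The factor $\sqrt d$ cannot be avoided, even with curvature information.

\begin{Theorem}\label{thm:lower}
There are absolute constants $c_0,c_1>0$ with the following property. Let $T\ge2$ and suppose that
\[
\gamma:=\Big\lfloor c_0\min\Big\{\sqrt{d/\ln(mT)},~1/\epsilon,~m\epsilon\Big\}\Big\rfloor\ge8 .
\]
Consider any randomized method that makes at most $c_1\gamma T/(m\epsilon^2)$ oracle calls in total. Then there are an instance satisfying Assumption~\ref{ass:cvx}, with $T$ updates fixed in advance, and a time at which the output fails to be $\epsilon$-optimal with probability at least $1/2$. This holds even if a call also returns the value and all existing derivatives of the component at the query point.
\end{Theorem}
Restarting the stochastic subgradient method costs $\tO(1/(m\epsilon^3))$ per update. Hence, whenever $\gamma\ge8$, $T\ge m$ and $m\epsilon\ge\min\{\sqrt d,1/\epsilon\}$, the optimal cost per update is
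\[
\widetilde\Theta\Big(\frac{\min\{\sqrt d,\,1/\epsilon\}}{m\epsilon^2}\Big),
\]
up to an additive ${\cal O}(\log(2/\epsilon))$.

\medskip
\noindent\textbf{Minimizing a fixed sum ---} Without updates, start from $\pi=(0)$ and $\eta=1$, and repeat the following stage while $\eta>\epsilon$. Let $\kappa=1/400$ and $n=\lceil\Gamma/(\kappa^2\eta)\rceil$, with $\Gamma$ as above for $T=0$.
\begin{enumerate}
\item Make $\lceil n/m\rceil$ cyclic passes over the components, evaluating each $g_i$ at a fresh $z\sim\pi$. Let $b$ be the average of these subgradients.
\item Replace $\pi$ by the list returned by ${\sf Refine}(\pi,b,\kappa,n)$, run with $\eta$ in the role of $\epsilon$. Then halve $\eta$.
\end{enumerate}

\begin{Theorem}\label{thm:static}
Let Assumption~\ref{ass:cvx} hold and let $\epsilon,\delta\in(0,1)$. With probability at least $1-\delta$, the mean of the final list is $\epsilon$-optimal. The procedure makes ${\cal O}(m\log(2/\epsilon)+\Gamma/\epsilon)$ oracle calls, which is $\tO(m+\sqrt d/\epsilon)$ under rule \eqref{eq:pl}.
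\end{Theorem}
This is the usual unaccelerated variance-reduced rate, with $\sqrt d$ in place of the smoothness constant. Polylogarithmically many passes reach accuracy $\sqrt d/m$, where the stochastic subgradient method reaches $1/\sqrt m$. No bound $\tO(m+d^a/\epsilon)$ with $a<1/2$ is possible, because a single function in dimension ${\cal O}(1/\epsilon^2)$ already requires $\Omega(1/\epsilon^2)$ calls \cite{gkns}.

\section{Conclusions}
When $m\gg d$, old subgradients are useful for all convex Lipschitz losses. They allow an empirical risk minimizer to be tracked at statistical accuracy with $\tO(\sqrt d)$ oracle calls per update, and this is optimal up to logarithmic factors. The results are theoretical and the constants are not tuned. We leave open whether the factor $\sqrt d$ can be attained with ${\cal O}(d^2)$ arithmetic per call, the cost of tracking when $m\epsilon<\min\{\sqrt d,1/\epsilon\}$, and whether Theorem~\ref{thm:static} can be accelerated for $\epsilon\ll\sqrt d/m$.

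\begin{thebibliography}{99}\small
\bibitem{ciag} H.-T. Wai, W. Shi, A. Nedi\'c and A. Scaglione, ``Curvature-aided incremental aggregated gradient method,'' \emph{Allerton}, 2017.
\bibitem{iag} D. Blatt, A. Hero and H. Gauchman, ``A convergent incremental gradient method with a constant step size,'' \emph{SIAM J. Optim.}, 2007.
\bibitem{sag} N. Le Roux, M. Schmidt and F. Bach, ``A stochastic gradient method with an exponential convergence rate for finite training sets,'' \emph{NIPS}, 2012.
\bibitem{svrg} R. Johnson and T. Zhang, ``Accelerating stochastic gradient descent using predictive variance reduction,'' \emph{NIPS}, 2013.
\bibitem{tk} A. Tsedenov and D. Kovalev, ``An optimal second-order algorithm for finite-sum optimization under average smoothness and convexity,'' arXiv:2610.10495, 2026.
\bibitem{zclz} X. Zhang, L. Chen, Z. Li and J. Zhang, ``Near-optimal second-order convex finite-sum optimization under individual smoothness,'' arXiv:2610.42040, 2026.
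\bibitem{nb} A. Nedi\'c and D. Bertsekas, ``Incremental subgradient methods for nondifferentiable optimization,'' \emph{SIAM J. Optim.}, 2001.
\bibitem{ny} A. Nemirovski and D. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{ws} B. Woodworth and N. Srebro, ``Tight complexity bounds for optimizing composite objectives,'' \emph{NIPS}, 2016.
\bibitem{lszzz} S. C. Liu, Z. Song, H. Zhang, L. Zhang and T. Zhou, ``Space-efficient interior point method, with applications to linear programming and maximum weight bipartite matching,'' arXiv:2009.06106.
\bibitem{jpw} S. Jiang, B. Peng and O. Weinstein, ``The complexity of dynamic least-squares regression,'' \emph{FOCS}, 2023.
\bibitem{csvrg} I. Mavrothalassitis, S. Skoulakis, L. Dadi and V. Cevher, ``Efficient continual finite-sum minimization,'' \emph{ICLR}, 2024.
\bibitem{nor} A. Nemirovski, S. Onn and U. Rothblum, ``Accuracy certificates for computational problems with convex structure,'' \emph{Math. Oper. Res.}, 2010.
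\bibitem{ons} E. Hazan, A. Agarwal and S. Kale, ``Logarithmic regret algorithms for online convex optimization,'' \emph{Mach. Learn.}, 2007.
\bibitem{giles} M. Giles, ``Multilevel Monte Carlo methods,'' \emph{Acta Numerica}, 2015.
\bibitem{kv} A. Kalai and S. Vempala, ``Efficient algorithms for online decision problems,'' \emph{J. Comput. Syst. Sci.}, 2005.
\bibitem{bklls} S. Bubeck, B. Klartag, Y. T. Lee, Y. Li and M. Sellke, ``Chasing nested convex bodies nearly optimally,'' \emph{SODA}, 2020.
\bibitem{sellke} M. Sellke, ``Chasing convex bodies optimally,'' \emph{SODA}, 2020.
\bibitem{sn} A. Suggala and P. Netrapalli, ``Online non-convex learning: Following the perturbed leader is optimal,'' \emph{ALT}, 2020.
\bibitem{metagrad} T. van Erven and W. Koolen, ``MetaGrad: Multiple learning rates in online learning,'' \emph{NIPS}, 2016.
\bibitem{rs} A. Rakhlin and K. Sridharan, ``On equivalence of martingale tail bounds and deterministic regret inequalities,'' \emph{COLT}, 2017.
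\bibitem{gkns} A. Garg, R. Kothari, P. Netrapalli and S. Sherif, ``No quantum speedup over gradient descent for non-smooth convex optimization,'' \emph{ITCS}, 2021.
\bibitem{pinelis} I. Pinelis, ``Optimum bounds for the distributions of martingales in Banach spaces,'' \emph{Ann. Probab.}, 1994.
\bibitem{nelson} E. Nelson, ``The free Markoff field,'' \emph{J. Funct. Anal.}, 1973.
\bibitem{versh} R. Vershynin, \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}

\section{Proof of Theorem~\ref{thm:track}}\label{sec:pf}
An update changes $g$ by at most $2/m$ at every point, and changes $F$ by a $(2/m)$-Lipschitz function. Since $\B$ has diameter $2$, both $\Delta(\theta)$ and $\ip{g(z)}{z-\theta}$ change by at most $4/m$. An $\eta$-anchor therefore becomes an $(\eta+8/m)$-anchor. At the top level, $\pi_J=(0)$ is always a $1$-anchor and $b_J=g(\pi_J)$ exactly.

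Between two rebuilds of a level $j<J$ there are $2^j\tau\le m/8$ updates. The sampling errors that line~\ref{line:swap} adds to $b_j-g(\pi_j)$ in this period form at most $ms/8$ martingale differences, each of norm at most $4/(ms)$. A Euclidean martingale with increments bounded by $c_l$ ever reaches norm $u$ with probability at most $2\exp(-u^2/(2\sum_lc_l^2))$ \cite{pinelis}. By the choice of $s$, with probability at least $1-\delta_0$ every partial sum of these errors has norm at most $\epsilon/(20J)$.

There are at most $J(T+1)$ rebuilds. So, with probability at least $1-\delta$, this bound holds after each of them, and the conclusion of Lemma~\ref{lem:refine} holds at every rebuild where its hypotheses do. On this event we verify the hypotheses by induction over the rebuilds. Suppose that level $j$ is being rebuilt from level $j+1$.

\emph{The list $\pi_{j+1}$ is an $\eta_j$-anchor.} For $j=J-1$ this holds because $\eta_{J-1}\ge1$. Otherwise $\pi_{j+1}$ was an $(\epsilon/2)$-anchor at most $2^j\tau$ updates ago, and $\epsilon/2+8\cdot2^j\tau/m\le\eta_j$.

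\emph{The vector $b_{j+1}$ is $\epsilon$-accurate.} Whenever a level is rebuilt, so are all lower levels. Hence
\[
b_{j+1}-g(\pi_{j+1})=\sum_{l=j+1}^{J-1}(\nabla e_l+\nu_l),
\]
where $e_l$ is the error from the latest rebuild of level $l$, and $\nu_l$ is a partial sum of its later sampling errors. Since that rebuild, $\Delta$ has changed by at most $4\cdot2^l\tau/m\le\eta_l/4$. In terms of the current $\Delta$,
\[
|e_l|\le8\kappa_l(\Delta+\eta_l)\le\frac{8\kappa_l\eta_l}{\epsilon}(\Delta+\epsilon)=\frac{\Delta+\epsilon}{50J}.
\]
The affine function $\sum_l(e_l+\ip{\nu_l}{\cdot})$ is thus bounded in absolute value by $(\Delta+\epsilon)/50+\epsilon/20\le(\Delta+\epsilon)/10$. This completes the induction.

At all times $\pi_0$ is an anchor with parameter $\epsilon/2+8\tau/m\le\epsilon$, so its mean is $\epsilon$-optimal. The number of calls is at most
\[
m+2(J+1)sT+\sum_{j<J}2n_j\Big(1+\frac{T}{2^j\tau}\Big).
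\]
As $n_j={\cal O}(2^jJ^2\Gamma/\epsilon)$, $2^J\le4/\epsilon$ and $\tau\ge\epsilon m/32$, this gives \eqref{eq:cost}. \hfill$\square$

\subsection{The Gaussian Potential}
Let $\xi\sim{\cal N}(0,\sigma^2I)$ with $\sigma$ as in \eqref{eq:pl}. For a continuous, not necessarily concave, $U:\B\to\RR$, define
\[
\Phi(U):=\E_\xi\max_{\theta\in\B}\{U(\theta)+\ip\xi\theta\}.
\]
The maximum is convex in $\xi$, hence differentiable almost everywhere. The maximizer $\hat\theta_U(\xi)$ is therefore almost surely unique. Clearly
\begin{equation}\label{eq:ends}
\max_\B U\le\Phi(U),\qquad\Phi(0)\le\sigma\sqrt d=96\sqrt{dq}/\kappa .
\end{equation}
We claim that for every admissible $a$ and every contraction $\phi$,
\begin{equation}\label{eq:key}
\Phi(U+\phi\circ a)\le\Phi(U)+\E_\xi\big[\phi(a(\hat\theta_U))+\kappa|a(\hat\theta_U)|\big]+\kappa\epsilon .
\end{equation}

Let $w=\nabla a$, $y=\hat\theta_{U+\phi\circ a}(\xi)$ and $y^\pm=\hat\theta_U(\xi\pm2w)$. Adding the optimality inequalities of $y$ and $y^+$, each tested at the other point, gives
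\[
2\big(a(y)-a(y^+)\big)\le\phi(a(y))-\phi(a(y^+))\le|a(y)-a(y^+)| .
\]
Hence $a(y)\le a(y^+)$, and in the same way $a(y)\ge a(y^-)$. The function $\chi(u)=\phi(u)+u$ is nondecreasing, so
\begin{equation}\label{eq:sandwich}
\Phi(U+\phi\circ a)-\Phi(U)\le\E\,\phi(a(y))\le\E\,\chi(a(y^+))-\E\,a(y^-).
\end{equation}

Next we remove the shifts $\pm2w$. The density of $\xi\pm2w$ relative to that of $\xi$ is $\Lambda_\beta=\exp(\beta Z-\beta^2/2)$, where $Z$ is standard normal and $\beta=2\|w\|/\sigma\le\kappa/(12\sqrt q)$. The Gaussian noise operator with correlation $(q-1)^{-1/2}$ is a contraction from $L^2$ to $L^q$ \cite{nelson}, and it maps $\Lambda_{\beta\sqrt{q-1}}-1$ to $\Lambda_\beta-1$. Thus
\[
\|\Lambda_\beta-1\|_{L^q}\le\big(\exp(\beta^2(q-1))-1\big)^{1/2}\le\beta\sqrt{2q}.
\]
If $|h|\le16$, then $\|h(\xi)\|_{L^{q/(q-1)}}\le16^{1/q}(\E|h|)^{1-1/q}\le(16/\epsilon)^{1/q}(\E|h|+\epsilon)$, and $(16/\epsilon)^{1/q}=\exp(1)$. H\"older's inequality gives
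\[
|\E\,h(\xi\pm2w)-\E\,h(\xi)|\le\frac\kappa3\big(\E|h(\xi)|+\epsilon\big).
\]
Apply this in \eqref{eq:sandwich} to $h=\chi(a(\hat\theta_U))$ and to $h=a(\hat\theta_U)$. Since $|\chi(u)|\le2|u|$, the two errors sum to at most $\kappa(\E|a(\hat\theta_U)|+\epsilon)$. This proves \eqref{eq:key}.

\subsection{Proof of Lemma~\ref{lem:unif}}
Let $P_k(\theta)=\E_k[\phi(a_k(\theta))+2\kappa|a_k(\theta)|]$ and $U_k=\sum_{l\le k}(\phi\circ a_l-P_l)$. We must show that $\max_\B U_n\le2\kappa\eta n$.

Let $y=\hat\theta_{U_{k-1}-P_k}(\xi)$. As a function of $\xi$, it is determined before step $k$. Set
\[
A_k=\E_\xi|a_k(y)|,\qquad Y_k=\E_\xi\phi(a_k(y))+\kappa A_k .
\]
By the definition of $\Phi$,
\[
\Phi(U_{k-1}-P_k)\le\Phi(U_{k-1})-\E_\xi P_k(y)=\Phi(U_{k-1})-\E_kY_k-\kappa\E_kA_k .
\]
Applying \eqref{eq:key} to $U_{k-1}-P_k$ now gives
\[
\Phi(U_k)-\Phi(U_{k-1})\le X_k+\kappa\epsilon,\qquad X_k:=Y_k-\E_kY_k-\kappa\E_kA_k .
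\]
We have $|Y_k|\le2A_k\le16$, so $Y_k^2\le32A_k$. Let $\lambda=\kappa/32$. Since $\exp(u)\le1+u+u^2$ for $|u|\le1$,
\[
\E_k\exp(\lambda Y_k)\le\exp(\lambda\E_kY_k+\lambda\kappa\E_kA_k),
\]
that is, $\E_k\exp(\lambda X_k)\le1$. By Markov's inequality, $\sum_kX_k\le32\ln(1/\delta_0)/\kappa$ with probability at least $1-\delta_0$. On this event, \eqref{eq:ends} and \eqref{eq:par} give $\max_\B U_n\le\Gamma/\kappa+\kappa\epsilon n\le2\kappa\eta n$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:regret}}
Each $r_k$ is admissible and $\psi$ is a contraction.

For rule \eqref{eq:pl}, let $U_k=\sum_{l\le k}\psi\circ r_l$. Then $\theta^k=\E_\xi\hat\theta_{U_{k-1}}$, including $k=1$ by symmetry, so $\E_\xi r_k(\hat\theta_{U_{k-1}})=0$. Since $\psi(u)+\kappa|u|=u/2$, inequality \eqref{eq:key} reads $\Phi(U_k)\le\Phi(U_{k-1})+\kappa\epsilon$. By \eqref{eq:ends}, $\max_\B U_n\le\Gamma/\kappa+\kappa\epsilon n\le2\kappa\eta n$.

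For rule \eqref{eq:ons} we follow \cite{ons}. The optimality of $\theta^{k+1}$ gives
\[
2r_k(\theta)\le\|\theta-\theta^k\|_{H_k}^2-\|\theta-\theta^{k+1}\|_{H_k}^2+\|v^k\|_{H_k^{-1}}^2 .
\]
We sum over $k$, using $\frac\kappa2\|v^k\|^2_{H_k^{-1}}\le\ln(\det H_k/\det H_{k-1})$ and ${\rm tr}\,H_n\le d/\kappa+8\kappa n$:
\[
\sum_kr_k(\theta)\le\frac1{2\kappa}+\frac\kappa4\sum_kr_k(\theta)^2+\frac d\kappa\ln\Big(1+\frac{8\kappa^2n}{d}\Big).
\]
Now $r_k^2\le8|r_k|$, $\ln(1+u)\le q+\epsilon u/16$, and $\Gamma\ge dq+1$ under this rule. Hence $2\sum_k\psi(r_k(\theta))\le\Gamma/\kappa+\kappa\epsilon n/2\le2\kappa\eta n$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:refine}}
Let $e$ be the affine function that shows $b$ to be $\epsilon$-accurate. Since $\Delta\le2$, we have $\|\nabla e\|\le\max_\B|e|\le0.3$. Therefore $\|v^k\|\le4$. Define
\[
G(\theta)=\frac1n\sum_k\ip{g(\theta^k)}{\theta^k-\theta},\qquad S(\theta)=\frac1n\sum_k\E_k|r_k(\theta)|,\qquad\bar\Delta=\frac1n\sum_k\Delta(\theta^k).
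\]

\emph{The new anchor.} Apply Lemma~\ref{lem:unif} with $a_k=r_k$ and $\phi=-\psi$, and add Lemma~\ref{lem:regret}. With probability at least $1-\delta_0$, we get $\frac1n\sum_k\E_kr_k\le6\kappa S+8\kappa\eta$ on $\B$. Since $\E_kv^k=g(\theta^k)+\nabla e$, it follows that
\begin{equation}\label{eq:G}
G\le\tfrac1{10}(\bar\Delta+\Delta+2\epsilon)+6\kappa S+8\kappa\eta .
\end{equation}
To bound $S$, we split $v^k$ into $b$ and the correction $w^k=g_{i_k}(\theta^k)-g_{i_k}(z^k)$. The function $\Delta-D(\cdot,\pi)+e$ is affine with gradient $b$, and by \eqref{eq:breg} its absolute value is at most $2\Delta+2\eta$. Hence
\[
|\ip{b}{\theta^k-\theta}|\le2\Delta(\theta^k)+2\Delta(\theta)+4\eta .
\]
By \eqref{eq:three} and \eqref{eq:breg},
\begin{align*}
\E_k|\ip{w^k}{\theta^k-\theta}|&\le D(\theta^k,\pi)+D(\theta,\pi)+D(\theta,\theta^k)\\
&\le\Delta(\theta^k)+3\Delta(\theta)+2\eta+\ip{g(\theta^k)}{\theta^k-\theta}.
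\end{align*}
Thus $S\le3\bar\Delta+5\Delta+6\eta+G$. Substituting in \eqref{eq:G}, with $\kappa\le1/400$ and $\kappa\eta\le\epsilon/400$, gives $(1-6\kappa)G\le0.145\bar\Delta+0.175\Delta+0.31\epsilon$. Therefore
\[
G\le\bar\Delta/6+\Delta/5+\epsilon/3\qquad\text{on }\B .
\]
At a minimizer $\theta^\star$, convexity gives $\bar\Delta\le G(\theta^\star)$, so $\bar\Delta\le0.4\epsilon$. Then $G\le\Delta/5+0.4\epsilon$, and $\pi'$ is an $(\epsilon/2)$-anchor.

\emph{The new vector.} The function $a_k=D_{i_k}(\cdot,z^k)-D_{i_k}(\cdot,\theta^k)$ is affine with gradient $w^k$. It is admissible because $0\le D_i\le4$. Put $e'=\frac1n\sum_k(a_k-\E_ka_k)$, so that $\nabla e'=(b'-b)-(g(\pi')-g(\pi))$. By \eqref{eq:breg} for both anchors,
\[
\frac1n\sum_k\E_k|a_k|\le D(\cdot,\pi)+D(\cdot,\pi')\le4\Delta+2\eta .
\]
Lemma~\ref{lem:unif} with $\phi(u)=\pm u$ gives $|e'|\le\kappa(8\Delta+6\eta)$, except with a further probability of at most $2\delta_0$. \hfill$\square$

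\section{Proof of Theorem~\ref{thm:lower}}
We hide many independent linear problems in different regions of $\B$. Solving any one of them requires a search through the components, while ${\cal O}(\epsilon m)$ updates move the optimum to the next. Hiding linear pieces in random directions is a standard device \cite{ws,gkns}. Throughout, $c_0$ is sufficiently small.

\subsection{The Instance}
Write $\theta=(x,y)$ with $x\in\RR^p$ and $p=\lfloor d/2\rfloor$. Set
\[
M=\Big\lfloor\frac1{1600\gamma\epsilon}\Big\rfloor\ge2,\qquad N=\gamma^2M,\qquad\mu=\Big\lfloor\frac m{2N}\Big\rfloor\ge1,\qquad K=1+\Big\lfloor\frac{T}{12\gamma\mu}\Big\rfloor .
\]
Fix unit vectors $u_1,\dots,u_K\in\RR^{d-p}$ with pairwise inner products at most $1/32$ in absolute value. Random unit vectors have this property, since $d/\ln(mT)$ is large. If $\|y\|\le1$ and $l\ge1$ of them satisfy $\ip{u_j}{y}>1/4$, then the squared norm of their sum exceeds $l^2/16$ and is at most $l+l^2/32$. Hence $l<32$.

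For each pair $(a,j)\in[\gamma^2]\times[K]$, draw an \emph{owner} $o_{aj}\in[M]$ and a vector $\zeta_{aj}\in\{\pm p^{-1/2}\}^p$, all uniform and independent. For $(a,o)\in[\gamma^2]\times[M]$, define
\[
h_{a,o}(\theta)=\frac12\max\Big(\{0\}\cup\Big\{\ip{\zeta_{aj}}{x}+\frac8\gamma\Big(\ip{u_j}{y}-\frac12\Big):~o_{aj}=o\Big\}\Big).
\]
In \emph{phase} $j$, the components are $\mu$ copies of each $h_{a,o}$, then $12\gamma\mu$ copies of $-\frac12\ip{u_j}{y}$, and zeros. They fit in $m$ places because $12\gamma\le N$, and they satisfy Assumption~\ref{ass:cvx} because $\gamma\ge8$. Passing to the next phase takes $12\gamma\mu$ updates, so all $K$ phases occur within $T$ updates. The method may know everything except the owners and the vectors $\zeta_{aj}$.

Let $Z_j=\sum_a\zeta_{aj}$. Call the instance \emph{good} if:
\begin{enumerate}
\item[(i)] for each $j$, the matrix with columns $\zeta_{aj}$, $a\in[\gamma^2]$, has all singular values in $[0.9,1.1]$;
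\item[(ii)] $|\ip{\zeta_{aj'}}{Z_j}|\le2$ for all $a,j,j'$.
\end{enumerate}
Here $p/\gamma^2\ge\ln(mT)/(3c_0^2)$. By \cite[Theorem 4.6.1]{versh}, (i) fails for a given $j$ with probability $\exp(-\Omega(p))$. By Hoeffding's inequality, (ii) fails for a given triple with probability at most $2\exp(-p/(2\gamma^2))$. So the instance is good with probability at least $0.9$.

\subsection{Nearly Optimal Points}
Consider phase $j$ of a good instance. Bound each $h_{a,o}$ from below by its piece with index $j$ if it has one, and by zero otherwise. This gives
\begin{equation}\label{eq:minor}
F(\theta)\ge\frac{\mu}{2m}\big(\ip{Z_j}{x}-4\gamma\ip{u_j}{y}-4\gamma\big).
\end{equation}
The right side is minimized over $\B$ at the unit vector $\theta^\circ=(-Z_j,4\gamma u_j)/R$. By (i), $\|Z_j\|\in[0.9\gamma,1.1\gamma]$ and $R\in[4\gamma,4.2\gamma]$. At $\theta^\circ$ we have $\ip{u_j}{y}\ge0.95$ and $\ip{u_{j'}}{y}\le1/32$ for $j'\ne j$, while (ii) gives $|\ip{\zeta_{aj'}}{x}|\le1/(2\gamma)$ for all $a,j'$. So the pieces with index $j$ are positive there and all other pieces are negative. Thus \eqref{eq:minor} is an equality at $\theta^\circ$, which therefore minimizes $F$.

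Using $\mu/(2m)\ge1/(8N)$, we obtain for all $\theta\in\B$
\[
\Delta(\theta)\ge\frac{R}{8N}\big(1-\ip{\theta^\circ}{\theta}\big)\ge\frac{\|\theta-\theta^\circ\|^2}{4\gamma M}\ge400\epsilon\|\theta-\theta^\circ\|^2 .
\]
Every $\epsilon$-optimal point is within $1/20$ of $\theta^\circ$, and hence satisfies
\begin{equation}\label{eq:corr}
-\ip{Z_j}{x}\ge\frac{\|Z_j\|^2}{R}-\frac{\|Z_j\|}{20}>\frac\gamma8 .
\end{equation}

\subsection{Counting Oracle Calls}
Let $\alpha=1/8000$. Since $N\ge\gamma/(3200\epsilon)$, we have $KN\ge TN^2/(6\gamma m)=\Omega(\gamma T/(m\epsilon^2))$. For small $c_1$, the method therefore makes at most $Q=\alpha^2KN/32$ calls.

We run it against a modified oracle. A call to $h_{a,o}$ at $(x,y)$ \emph{tests} the fewer than $32$ pairs $(a,j)$ with $\ip{u_j}{y}>1/4$. A tested pair with $o_{aj}=o$ is \emph{revealed}, together with $\zeta_{aj}$. The oracle then answers as if $h_{a,o}$ contained only its revealed pieces. Given the history of this run, the unrevealed vectors remain independent and uniform.

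At the query point, an unrevealed piece of $h_{a,o}$ is at most $\ip{\zeta_{aj}}{x}-2/\gamma$. If all these pieces are negative, the true and the modified function agree near that point. By Hoeffding's inequality, the true and the modified run thus differ with probability at most $QK\exp(-2p/\gamma^2)\le0.1$.

A given pair is revealed by one of its first $\lfloor\alpha M\rfloor$ tests with probability at most $\alpha$, because its owner is uniform. At most $32Q/(\alpha M)=\alpha\gamma^2K$ pairs are tested more often than that. So the expected number of revealed pairs is at most $2\alpha\gamma^2K$. For a uniformly random $j\in[K]$, more than $\gamma^2/400$ of the pairs $(a,j)$ are ever revealed with probability at most $800\alpha=0.1$.

Let $(x,y)$ be the output in phase $j$. If the instance is good and at most $\gamma^2/400$ of these pairs are revealed, then by (i) they contribute at most $1.1\gamma/20$ to $|\ip{Z_j}{x}|$. The unrevealed pairs contribute a sum with conditional mean zero and variance at most $\gamma^2/p$. Its absolute value exceeds $\gamma/20$ with probability at most $400/p\le0.1$. Outside these events, $|\ip{Z_j}{x}|\le0.105\gamma$, which violates \eqref{eq:corr}.

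In the true run, the output in a random phase of a random instance is therefore $\epsilon$-optimal with probability at most $0.4$. By averaging, the same holds for some fixed instance and phase. \hfill$\square$

\section{Proof of Theorem~\ref{thm:static}}
The list $(0)$ is a $1$-anchor. Suppose that a stage starts with an $\eta$-anchor $\pi$. We use Lemmas~\ref{lem:unif} and \ref{lem:refine} with $\eta$ in the role of $\epsilon$. This can only decrease $\Gamma$, so \eqref{eq:par} holds.

Let $(i_k,z^k)$ be the $k$th call of the cyclic passes, and put $a_k=D_{i_k}(\cdot,\pi)-D_{i_k}(\cdot,z^k)$. These functions are affine and admissible, with $\E_ka_k=0$ and $\E_k|a_k|\le2D_{i_k}(\cdot,\pi)$. Every component occurs equally often. So the average $e$ of the $a_k$ has gradient $b-g(\pi)$, and the average of $\E_k|a_k|$ is at most $2D(\cdot,\pi)\le4\Delta+2\eta$. Lemma~\ref{lem:unif} with $\phi(u)=\pm u$ gives
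\[
|e|\le\kappa(8\Delta+6\eta)\le(\Delta+\eta)/10
\]
with probability at least $1-2\delta_0$. Then $b$ is $\eta$-accurate, and by Lemma~\ref{lem:refine} the stage ends with an $(\eta/2)$-anchor, except with a further probability of at most $3\delta_0$.

There are at most $J$ stages. With probability at least $1-5J\delta_0=1-\delta$, the final list is thus an $\epsilon$-anchor, and its mean is $\epsilon$-optimal. A stage makes at most $m+3n=m+{\cal O}(\Gamma/\eta)$ calls, and summing over the stages gives ${\cal O}(mJ+\Gamma/\epsilon)$. \hfill$\square$

\end{document}
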